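\documentclass[10pt]{amsart}
\usepackage[utf8]{inputenc}
\usepackage[margin=0.8in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\e}{\varepsilon}
\newcommand{\calC}{\mathcal C}
\newcommand{\calN}{\mathcal N}
\DeclareMathOperator{\dist}{dist}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\begin{document}

\title[The error floor of the deterministic consensus based algorithm]{The error floor of the deterministic consensus based algorithm in several dimensions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
In one dimension, two particles of the noiseless consensus based algorithm that enclose a unique nondegenerate global minimizer end within $O(\alpha^{-1/2})$ of it, where $\alpha$ is the inverse temperature. We show how far this theorem of Choi and Koo extends to a fixed dimension $d\ge2$. We take a large number $N$ of independent particles with density bounded above and below on a convex body, and any Lipschitz objective with a unique, interior, nondegenerate minimizer near which it is $\calC^3$. As $\alpha\to\infty$, the expected error does not vanish. It stays at $\exp(-\Theta(N^{2/(d+1)}))$ for $d\ge3$ and at $\exp(-\Theta(N^{2/3}(\ln N)^{1/3}))$ for $d=2$. For even $d$, the probability that the consensus point does not tend to the minimizer is $\exp(-\Theta(N^{\gamma}(\ln N)^{1-\gamma}))$ with $\gamma=(d+2)/(d^2+2)$. For odd $d$ we give upper and lower bounds on this probability which do not match.
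\end{abstract}

\maketitle

\section{Introduction}

This paper concerns the problem
\[
\min_{x\in K}f(x),
\]
where $K\subset\R^d$ is a compact convex set and $f$ need not be convex. The deterministic consensus based algorithm of \cite{PTTM17} approaches it with $N$ particles that solve
\begin{equation}\label{main_eq}
\frac{dx^i_t}{dt}=-\lambda(x^i_t-m_t),\qquad m_t=\sum_{i=1}^N\psi^i_tx^i_t,\qquad \psi^i_t=\frac{e^{-\alpha f(x^i_t)}}{\sum_{j=1}^Ne^{-\alpha f(x^j_t)}},
\end{equation}
with $\lambda,\alpha>0$. The particles converge to a common point $x_\infty=x_\infty(\alpha)$, which should be close to the minimizer $x_*$ when $\alpha$ is large.

Convergence towards $x_*$ has mostly been studied for the diffusive version of \eqref{main_eq}, through its mean-field limit \cite{CCTT18,FKR24}. For finitely many particles, consensus is established in \cite{HJK20,GHN25}, and \cite{HJK20} also bounds the error for well-prepared initial data. The finite-particle error bound of \cite{BRV25} for the diffusive scheme is algebraic in $N$, with a constant depending on $\alpha$. Long-time estimates for a modified scheme are given in \cite{BDP25}. The closest work is that of Choi and Koo \cite{CK21} on \eqref{main_eq} itself. For $d=1$, $N=2$ and $f\in\calC^2$ with a unique nondegenerate minimizer, they prove $|x_\infty-x_*|=O(\alpha^{-1/2})$ whenever $x_*$ lies between the initial particles. They remark that a similar bound holds for $N>2$, and they leave the case $d>1$ open.

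A random swarm surrounds $x_*$ except with probability $e^{-cN}$. A direct extension of their theorem would therefore make both the failure probability and the limiting expected error exponentially small in $N$. Our aim is to show that this is false for every $d\ge2$ and every objective in the class below, and to find the true rates. We assume:
\begin{itemize}
\item[(A1)] $f$ is Lipschitz on $K$ and has a unique minimizer $x_*$, which is interior to $K$. Near $x_*$ the function $f$ is $\calC^3$, and $\nabla^2f(x_*)$ is positive definite.
\item[(A2)] $x^1_0,\dots,x^N_0$ are independent points of $K$, with a common density that lies between two positive constants on $K$.
\end{itemize}
Constants $c,C>0$ may depend on $d$, $K$, $f$ and the density, but not on $N$ or $\alpha$. For an integer $b\ge1$ put
\[
\Lambda_b(N)=N^{\gamma}(\ln N)^{1-\gamma},\qquad \gamma=\frac{b+1}{db+1}.
\]

\begin{theorem}\label{thm_prob}
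Let $d\ge2$, assume (A1)--(A2), and let $N$ be sufficiently large.
\begin{itemize}
\item[(i)] With probability at least $\exp(-C\Lambda_{\lfloor d/2\rfloor}(N))$, the point $x_*$ is interior to the convex hull of the initial particles and yet
$\liminf_{\alpha\to\infty}|x_\infty-x_*|>0$.
\item[(ii)] With probability at least $1-\exp(-c\Lambda_{\lceil d/2\rceil}(N))$, we have $|x_\infty-x_*|\le CN/\sqrt\alpha$ for all $\alpha>0$.
\end{itemize}
In particular, for even $d$,
\[
-\ln\mathbb P\big(x_\infty\not\to x_*\text{ as }\alpha\to\infty\big)\asymp N^{\frac{d+2}{d^2+2}}(\ln N)^{\frac{d^2-d}{d^2+2}}.
\]
\end{theorem}

For the expected error, the bounds match in all dimensions.

\begin{theorem}\label{thm_mean}
Let $d\ge2$, assume (A1)--(A2), and let $N$ be sufficiently large. Put $\mathcal L(N)=N^{2/3}(\ln N)^{1/3}$ if $d=2$ and $\mathcal L(N)=N^{2/(d+1)}$ if $d\ge3$. Then
\[
\liminf_{\alpha\to\infty}\mathbb E|x_\infty-x_*|\ge e^{-C\mathcal L(N)},\qquad\text{and}\qquad \mathbb E|x_\infty-x_*|\le e^{-c\mathcal L(N)}+\frac{CN}{\sqrt\alpha}\quad\text{for all }\alpha>0.
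\]
\end{theorem}

\begin{remark}
The lower bounds hold already for $f(x)=|x-x_*|^2$, so they are not caused by local minima. For $d\ge3$, an expected error $\epsilon$ in the limit $\alpha\to\infty$ requires of order $(\ln(1/\epsilon))^{(d+1)/2}$ particles, and this many suffice. We have not optimized the factor $N$ in front of $\alpha^{-1/2}$.
\end{remark}

\begin{remark}
Seen from the shrinking swarm, the minimizer approximately climbs the distance function to the initial particles. This is the flow studied in \cite{GJ08,L04}; a related limit, with time reversed, appears in flow matching \cite{BHLZ26}. The algorithm fails when the minimizer escapes along a thin empty channel. A channel of radius $1/M$ costs $\exp(-\Theta(NM^{1-d}))$ to empty, and crossing it takes time at least of order $M^2$. This balance gives the exponent $2/(d+1)$. The walls of the channel must also contain many precisely placed particles. The upper bound theorem for polytopes \cite{M70} forces at least of order $M^{1+1/\lceil d/2\rceil}$ of them, and our main construction attains this number for even $d$.

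The construction borrows the idea of repeated folding from polyhedral approximations of the disc \cite{BN01} and from deformed products \cite{AZ99}, and it combines several point families as in the Cayley trick \cite{HRS00}. Lines that meet the largest possible order of Delaunay simplices were found in \cite{S04}. Here we need a trajectory of the flow to meet that many, evenly and along a very long tube.
\end{remark}

Section \ref{sec:apriori} contains the rescaling and the {\it a priori} estimates. Channels are built in Section \ref{sec:channel}, and the two theorems are proved in Section \ref{sec:proof}.

\section{Rescaled dynamics and a priori estimates}\label{sec:apriori}

The system \eqref{main_eq} commutes with affine changes of variables, so we may assume $\lambda=1$, $x_*=0$, $f(0)=0$ and $\nabla^2f(0)=2I$. Then
\begin{equation}\label{taylor}
f(x)=|x|^2+O(|x|^3)\quad\text{and}\quad f(x)\ge c|x|^2\qquad\text{on }K.
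\end{equation}
The convex hull of the particles decreases in time, so the solution is global and stays in $K$. Since $x^i_t-x^j_t=e^{-t}(x^i_0-x^j_0)$, we can write
\[
x^i_t=e^{-t}(x^i_0-z(t)),\qquad z'=z-\sum_i\psi^i_tx^i_0,\qquad z(0)=0.
\]
Let $D(z)=\min_i|z-x^i_0|^2$ and $\e(t)=\sum_i\psi^i_t|z(t)-x^i_0|^2-D(z(t))\ge0$.

\begin{lemma}\label{lem_basic}
For all $t\ge0$ and $q\in\R^d$, with $z=z(t)$,
\begin{gather}
e^{-t}\dist(z,K)\le|x_\infty|\le e^{-t}(|z|+C),\label{loc}\\
2z'\cdot(z-q)\le D(z)-D(q)+|z-q|^2+\e(t),\label{evi}\\
|z'|^2\le D(z)+\e(t),\qquad \e(t)\le Ce^{-t}D(z)^{3/2}+Ce^{2t}\alpha^{-1}\ln N.\label{eps}
\end{gather}
\end{lemma}

\begin{proof}
The point $x_\infty$ lies in the convex hull of the $x^i_t$, hence in $e^{-t}(K-z)$. This gives \eqref{loc}. For \eqref{evi}, average the identity $2(z-x^i_0)\cdot(z-q)=|z-x^i_0|^2-|q-x^i_0|^2+|z-q|^2$ with the weights $\psi^i_t$. The bound on $|z'|$ is Jensen's inequality.

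Put $f_{\min}=\min_if(x^i_t)$. From $\alpha(f(x^i_t)-f_{\min})\le-\ln\psi^i_t$ we get $\sum_i\psi^i_t(f(x^i_t)-f_{\min})\le\alpha^{-1}\ln N$. By \eqref{taylor}, $|x|^2\le g(f(x))$ with $g(s)=s+Cs^{3/2}$, and $g$ is increasing and Lipschitz on $f(K)$. Hence, with $\mu=\min_i|x^i_t|=e^{-t}D(z)^{1/2}$,
\[
\sum_i\psi^i_t|x^i_t|^2\le g(f_{\min})+C\alpha^{-1}\ln N\le\mu^2+C\mu^3+C\alpha^{-1}\ln N.
\]
Multiplication by $e^{2t}$ gives the bound on $\e$.
\end{proof}

Estimate \eqref{evi} is an approximate evolution variational inequality in the sense of \cite{AGS08}. To extract a Lyapunov function we use the sup-convolution \cite{LL86}
\[
E(z)=\max_q\big(D(q)-2|q-z|^2\big).
\]
The maximized function is strongly concave, so the maximizer $\hat z$ is unique, $E\in\calC^1$, and $\nabla E(z)=4(\hat z-z)$. Moreover $D\le E\le2D$ and $D(\hat z)\ge E(z)$. Taking $q=\hat z$ in \eqref{evi} gives
\begin{equation}\label{lyap}
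\frac d{dt}E(z)\ge2|\hat z-z|^2-2\e.
\end{equation}

Suppose $\alpha>N^2$, put $T=\ln(\sqrt\alpha/N)$, and let $N^{-1/2}\le R\le N^{-1/(d+2)}$. On a subinterval of $[0,T]$ on which $E(z)\le R^2$, both $\sup\e$ and $\int\e$ are at most $CR^3$, by \eqref{eps}. For large $N$ it follows that
\begin{equation}\label{persist}
E(z(s))\ge R^2\quad\Longrightarrow\quad E(z(t))\ge R^2/2\quad\text{for all }t\in[s,T].
\end{equation}

We shall use the following standard consequence of the upper bound theorem \cite{M70}, obtained by lifting to a paraboloid. For $n$ points in general position in $\R^d$, at most $C_dn^{\lceil d/2\rceil}$ subsets occur as the set of points nearest to some $q\in\R^d$. The initial particles are almost surely in general position, and we assume this from now on.

\begin{lemma}\label{lem_slow}
Fix $L>0$, put $b=\lceil d/2\rceil$, and let $N$ be large and $T,R$ as above. Suppose that $E(z)\le R^2$ on $I=[t_1,t_2]\subset[0,T]$ and $|z(t_2)-z(t_1)|\ge L$. Then:
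\begin{itemize}
\item[(i)] $t_2-t_1\ge cR^{-2}$;
\item[(ii)] some union of at most $C/R$ balls of radius $CR$ contains at least $cR^{-1-1/b}$ initial particles, each of which is nearest to $\hat z(t)$ for some $t\in I$.
\end{itemize}
\end{lemma}

\begin{proof}
By \eqref{lyap}, the function $\mathcal E(t)=E(z(t))+3\int_0^t\e$ satisfies $\mathcal E'\ge2|\hat z-z|^2+\e$. Let $\calN$ be the set of integers $n$ with $[n-1,n+1]\subset I$, and put $\Delta_n=\mathcal E(n+1)-\mathcal E(n-1)$. Then $\sum_{n\in\calN}\Delta_n\le CR^2$.

Given $n\in\calN$, choose $s\in[n-1,n]$ such that $q=\hat z(s)$ satisfies $|q-z(s)|^2\le\Delta_n$. For $t\in[s,n+1]$ we have $D(z(t))-D(q)\le E(z(t))-E(z(s))\le\Delta_n$. Thus \eqref{evi} and Gr\"onwall's lemma give $|z(t)-q|^2\le C\Delta_n$.

Let $\Sigma_n$ be the set of initial particles nearest to $q$. The optimality condition for $q$ says that $q-2(q-z(s))$ lies in the convex hull of $\Sigma_n$. So $q$ is within $2\sqrt{\Delta_n}$ of its projection onto the affine hull of $\Sigma_n$. This projection is the circumcenter $o(\Sigma_n)$, which depends on $\Sigma_n$ alone. Therefore
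\[
|z(t)-o(\Sigma_n)|\le C\sqrt{\Delta_n}\qquad\text{for }t\in[n,n+1].
\]
Consider an arc of the trajectory whose times are covered by the intervals $[n,n+1]$, $n\in\calN'\subset\calN$. Keep only the largest of these balls for each center. By connectedness and the Cauchy--Schwarz inequality,
\begin{equation}\label{cover}
(\text{diameter of the arc})^2\le C\,\#\{\Sigma_n:n\in\calN'\}\sum_{n\in\calN'}\Delta_n.
\end{equation}
Since $|z'|\le2R$, the arc covered by all of $\calN$ has diameter at least $L/2$. This proves (i).

Choose on this arc a number of order $1/R$ of points at mutual distances at least $C_1R$. From each, follow the arc until it first reaches distance $R$ from that point. Let $\calN_j$ consist of those $n\in\calN$ for which $[n,n+1]$ meets the time interval of the $j$th subarc. The sets $\Sigma_n$, $n\in\calN_j$, lie within $CR$ of the $j$th point. For large $C_1$, these balls are disjoint, and so are the sets $\calN_j$. Hence $\sum_{n\in\calN_j}\Delta_n\le CR^3$ for at least half of the indices $j$. For each such $j$, \eqref{cover} gives $c/R$ distinct sets $\Sigma_n$. The upper bound theorem, applied to their union, shows that this union has at least $cR^{-1/b}$ points. Summing over $j$ proves (ii).
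\end{proof}

\section{Construction of channels}\label{sec:channel}

We write $z_1$ for the first coordinate of $z$ and $e_1$ for the first basis vector.

\begin{definition}\label{def_channel}
A {\it family of channels} in $\R^d$ consists of a constant $H\ge1$ and, for each large integer $k$, a finite set $\Xi$, numbers $\rho\to0$ and $M\asymp1/\rho$, and a $\frac32$-Lipschitz curve $\Gamma:[0,M]\to\R^d$ with $\Gamma_1(u)=u$. With $D_\Xi=\dist(\cdot,\Xi)^2$, $\ell(z)=H+24\rho z_1$ and $p=\Gamma(M)$, we require:
\begin{itemize}
\item[(a)] $D_\Xi\ge\ell-\rho^2/4$ on $\Gamma$;
\item[(b)] $D_\Xi(z)\le\ell(z)+\rho^2/4-1000\dist(z,\Gamma)^2$ if $\dist(z,\Gamma)\le2\rho$ and $0\le z_1\le M$;
\item[(c)] $\xi_1\le M-12\rho$ for all $\xi\in\Xi$, and $D_\Xi(z)\le\ell(z)+|z-p|^2$ for all $z$;
\item[(d)] $\Xi$ and $\Gamma$ stay within distance $O(1)$ of the segment from $\Gamma(0)$ to $p$, and the direction of this segment tends to $e_1$ as $k\to\infty$.
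\end{itemize}
\end{definition}

The simplest example consists of about $M^2$ points on a thin parabola in the plane, with $\Gamma$ on its axis. It is the case $b=1$ below. In higher dimensions far fewer points suffice.

\begin{proposition}\label{prop_channel}
\begin{itemize}
\item[(i)] For each integer $1\le b\le d/2$ there is a family of channels in $\R^d$ with $M\asymp k^b$ and $\#\Xi\le CM^{1+1/b}$.
\item[(ii)] There is a family of channels in $\R^3$ with $M\asymp k^4$ and $\#\Xi\le CM^{7/4}$.
\end{itemize}
\end{proposition}

We use $b$ families of points, called colors, which occupy $b$ levels. Each level but the last folds the curve about $k$ times across the range of the next, so the $k$ points of the last level are reused about $k^{b-1}$ times. Only the color at the first level advances appreciably, and the colors therefore take turns there.

\subsection{Zigzags}

For $0<10h\le a$, choose a continuous piecewise linear function $Z:\R\to\R$ with slopes $\pm1$ and $O(a/h)$ corners such that
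\[
Z(S)=S\ \text{ for }S\le h/2,\qquad Z(S)=h+S-a\ \text{ for }S\ge a-h/2,\qquad h/4\le Z\le3h/4\ \text{ in between}.
\]
Congruent small tents on the middle interval will do. Let $V$ consist of $0$, $a$ and the corners, and put
\[
G(S,R)=\min_{v\in V}\big[(S-v)^2-(R-Z(v))^2\big].
\]

\begin{lemma}\label{lem_fold}
We have $G(S,Z(S))=0$ for $S\in[0,a]$, and for all $S,R\in\R$,
\[
G(S,R)\le-\tfrac12(R-Z(S))^2+2\dist(S,[0,a])^2.
\]
\end{lemma}

\begin{proof}
As $Z$ is $1$-Lipschitz, $G\ge0$ on its graph. Put $u=R-Z(S)$. If $Z$ is linear between $v$ and $S$, the bracket equals $-u^2-2u(Z(S)-Z(v))$. For $S\in[0,a]$, one of the two neighbors $v\in V$ of $S$ makes the last term nonpositive. Otherwise, take for $v$ the nearer endpoint and use Young's inequality.
\end{proof}

\subsection{States and steps}

Fix $b\ge1$. We choose a small constant $\sigma>0$, then let $k$ be large, and put $\theta=k^{-b}$. Until $\sigma$ is fixed in Lemma \ref{lem_curve}, the constants $c$, $C$ and those in $O(\cdot)$ depend only on $b$. We work in the Euclidean space of dimension $2b-1$ formed by the points
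\[
z=(x,y)\in\R^b\times\R^b\quad\text{with}\quad y_1+\dots+y_b=0.
\]
Put $w_i=1/b+y_i$ and $\kappa_j=1+\sigma^2+\dots+\sigma^{2j-2}\le2$. Note that $\sum_iw_i=1$.

A {\it state} is a list of functions $U_i,s_j,r_j$, $1\le i,j\le b$, such that $U_i-|z|^2$, $s_j$ and $r_j$ are affine, $r_b=0$, and
\begin{equation}\label{identity}
\sum_iw_iU_i=\sum_j\kappa_j(s_j^2-r_j^2).
\end{equation}
We call $i$ a color and $j$ a level. The initial state is
\[
U_i=|z|^2-y_i,\qquad s_j=\sigma^{1-j}x_j,\qquad r_j=s_{j+1}\quad(j<b),
\]
for which both sides of \eqref{identity} equal $|x|^2$. If $b=2$, we add $\tau w_2$ to $U_1$ and $-\tau w_1$ to $U_2$, with $\tau$ chosen below. This preserves \eqref{identity}.

A {\it step} is specified by a permutation $\pi$ from levels to colors and by numbers $\beta_j,\tilde\beta_j\in[\frac12,2]$, $j<b$. Put
\[
a_1=\sigma,\qquad h_j=\beta_jk^{-j},\quad a_{j+1}=\tilde\beta_jk^{-j}\quad(j<b),\qquad h_b=0.
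\]
For $j<b$, let $Z_j,V_j,G_j$ be the zigzag data for $(a_j,h_j)$. For the last level, let $Z_b=0$, let $V_b$ be the $k+1$ points that divide $[0,a_b]$ equally, and define $G_b$ by the same formula as before. Then $G_b(S,0)=\dist(S,V_b)^2\le\theta^2$ if $\dist(S,[0,a_b])\le\theta$. The step {\it produces} the $O(k)$ functions
\begin{equation}\label{defQ}
Q_{j,v}=U_{\pi(j)}+\kappa_j\big(-2vs_j+2Z_j(v)r_j+(v^2-Z_j(v)^2)w_{\pi(j)}\big),\qquad v\in V_j,
\end{equation}
of color $\pi(j)$, and leads to the new state
\[
U^+_{\pi(j)}=Q_{j,a_j},\qquad s_j^+=s_j-a_jw_{\pi(j)},\qquad r_j^+=r_j-h_jw_{\pi(j)}.
\]
This is a state because, with $w=w_{\pi(j)}$,
\begin{equation}\label{square}
wQ_{j,v}=wU_{\pi(j)}-\kappa_j(s_j^2-r_j^2)+\kappa_j\big[(s_j-vw)^2-(r_j-Z_j(v)w)^2\big].
\end{equation}

Steps can be {\it reversed}. The same data, with $Z_j$ replaced by $h_j-Z_j(a_j-\cdot)$, lead from $(U^+,-s^+,-r^+)$ to $(U,-s,-r)$ and produce the same functions.

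A {\it base point} of a state is a solution of the $2b-1$ affine equations $s_1=\dots=s_b=0$, $U_1=\dots=U_b$. If all $r_j$ vanish there, then so do all $U_i$, by \eqref{identity}.

\begin{lemma}\label{lem_period}
For small $\sigma$ and large $k$, there are $\tau=O(\sigma)$ and a sequence of steps of period $2\,b!$ with the following properties. Each state $m\ge0$ has a unique base point $p_m$, at which all $r_j$ vanish, and $p_m=O(\sigma)$ during the first period. One period translates the state by $(2\bar x,0)$, where $\bar x_1=(b-1)!\,\sigma$ and $\bar x_j=(b-1)!\,(\sigma/k)^{j-1}$ for $j\ge2$.
\end{lemma}

\begin{proof}
Let $\pi_1,\dots,\pi_{b!}$ list all permutations, and use them in the first $b!$ steps. In the unknowns $(\sigma^{1-j}x_j,y)$, the equations for $p_m$ have coefficients that are polynomial in $\sigma$, $1/k$, $\tau$ and the numbers $\beta_j^m,\tilde\beta_j^m$. At $\sigma=1/k=\tau=0$ they say that all unknowns vanish. So, near these parameter values, the solution is unique, smooth in the parameters, and $O(\sigma+1/k+|\tau|)$.

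In state $m$,
\begin{equation}\label{gap}
s_{j+1}-r_j=k^{-j}\sum_{l\le m}\big(\beta_j^lw_{\pi_l(j)}-\tilde\beta_j^lw_{\pi_l(j+1)}\big).
\end{equation}
For each $j<b$ we impose
\begin{gather}
\sum_{m:\,\pi_m(j)=i}\beta_j^m=(b-1)!,\qquad\sum_{m:\,\pi_m(j+1)=i}\tilde\beta_j^m=(b-1)!\qquad(1\le i\le b),\label{totals}\\
\sum_{l\le m}\big(\beta_j^lw_{\pi_l(j)}(p_m)-\tilde\beta_j^lw_{\pi_l(j+1)}(p_m)\big)=0\qquad(1\le m<b!).\label{junction}
\end{gather}
By \eqref{gap}, these imply $r_j(p_m)=0$ for $0\le m\le b!$. For $b=1$ there is nothing to solve. For $b=2$ take all $\beta,\tilde\beta$ equal to $1$. The only remaining equation is $y_1(p_1)=y_2(p_1)$. At $\sigma=1/k=0$ we have $y_1(p_1)-y_2(p_1)=\tau$, so the implicit function theorem provides $\tau=O(\sigma+1/k)$.

For $b\ge3$ take $\tau=0$. At $\sigma=1/k=0$ the system is linear, it decouples in $j$, and $\beta=\tilde\beta=1$ solves it. We claim that its matrix is onto. The differences $\beta_j^m-\tilde\beta_j^m$ can produce any right-hand sides in \eqref{junction}, together with any difference between the sums of the two groups of equations in \eqref{totals}. Adding a common number to $\beta_j^m$ and $\tilde\beta_j^m$ leaves these quantities unchanged. It acts on \eqref{totals} through the incidence matrix of the bipartite graph with edges $(\pi_m(j),\pi_m(j+1))$. This graph is connected for $b\ge3$, so the range of the incidence matrix consists of all vectors with equal sums on the two sides. The claim follows, and the implicit function theorem gives a solution $\beta,\tilde\beta=1+O(\sigma+1/k)$.

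By \eqref{totals}, $\sum_iw_i=1$ and $\kappa_j-\kappa_{j-1}=\sigma^{2j-2}$, state $b!$ has the form
\[
s_j=\sigma^{1-j}(x_j-\bar x_j),\qquad r_j=s_{j+1}\quad(j<b),\qquad U_i=|x-\bar x|^2+(\text{a function of }y).
\]
It is thus fixed by the operation that substitutes $2\bar x-x$ for $x$ and changes the signs of all $s_j,r_j$. Now perform the same steps in the opposite order. By reversal, state $b!+m$ is the image of state $b!-m$ under this operation, so it inherits the properties of the base point. The image of the initial state is its translate by $(2\bar x,0)$, and we continue periodically.
\end{proof}

\subsection{The central curve}

Run a whole number of periods, say $n$ steps, and put $M=n\sigma/b$. Let $P$ be the minimum of all functions produced. Each of them has the form
\begin{equation}\label{balls}
Q(z)=|z-\xi|^2+\mu,\qquad|\mu|\le C,\qquad0\le\xi_1\le M,\qquad\dist(\xi,[p_0,p_n])\le C.
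\end{equation}
The bounds by $C$ follow from periodicity. The number $\xi_1$ is the distance that the color of $Q$ has so far advanced at level $1$, and each color advances by $M$ in total.

\begin{lemma}\label{lem_curve}
One can fix $\sigma$ so that the following holds for every $A>0$ and all $k\ge k_0(A)$, uniformly in $n$. There is a $\frac54$-Lipschitz curve $\Gamma$ from $p_0$ to $p_n$, parametrized by $x_1\in[0,M]$ and within distance $C$ of $[p_0,p_n]$, such that:
\begin{itemize}
\item[(i)] $P\ge0$ on $\Gamma$;
\item[(ii)] $P(z)\le4\theta^2-8000\dist(z,\Gamma)^2$ if $\dist(z,\Gamma)\le A\theta$ and $0\le x_1\le M$;
\item[(iii)] $P(z)\le|z-p_n|^2$ for all $z$.
\end{itemize}
\end{lemma}

\begin{proof}
{\it Definition of the curve.} Consider one step, with base points $p$ before and $p^+$ after it. We translate it into the first period and rename the colors so that $\pi$ is the identity. Let $\Omega$ be the ball $|z|\le C_1\sigma$, with $C_1=C_1(b)$ large. There $w_j=1/b+O(\sigma)$. Put $S_j=s_j/w_j$, $R_j=r_j/w_j$ and $F_j=\min_{v\in V_j}Q_{j,v}$. By \eqref{identity} and \eqref{square},
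\begin{equation}\label{key}
\sum_jw_jF_j=\sum_j\kappa_jw_j^2\,G_j(S_j,R_j).
\end{equation}
Define
\[
\Phi=(S_1/b,\Phi^\perp),\qquad\Phi^\perp=\Big(\big(\sigma^jw_j(R_j-Z_j(S_j))\big)_{j<b},\ (F_b-F_j)_{j<b}\Big).
\]
On $\Omega$, this map differs from the linear isomorphism $z\mapsto(x_1,\dots,x_b,(y_j-y_b)_{j<b})$ by an $O(\sigma)$-Lipschitz map. Indeed, $s_1=O(\sigma)$ and $Z_j(S)-SZ_j'(S)=O(\sigma)$, and for $k\ge\sigma^{-2}$ the affine functions
\[
s_1-x_1,\qquad\sigma^js_j,\qquad\sigma^jr_j-x_{j+1}\quad(j<b),\qquad Q_{j,v}-|z|^2+y_j
\]
have gradients $O(\sigma)$. So, for small $\sigma$, the map $\Phi$ is bi-Lipschitz with constants depending only on $b$, and its image contains the segment from $\Phi(p)=0$ to $\Phi(p^+)=(\sigma/b,0)$. The preimage of this segment is an arc from $p$ to $p^+$, and it is an $O(\sigma)$-Lipschitz graph over the $x_1$-axis. Let $\Gamma$ be the union of these arcs.

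On the arc we claim that
\begin{equation}\label{range}
S_j\ge c\min(S_1,k^{1-j}),\qquad a_j-S_j\ge c\min(\sigma-S_1,k^{1-j}).
\end{equation}
This is clear for $j=1$. By \eqref{gap}, $s_{j+1}-r_j$ is an affine function of $y$ with gradient $O(k^{-j})$. It vanishes at $p$, and $|y-y(p)|\le C\sigma S_1$ on the arc. Therefore
\[
w_{j+1}S_{j+1}=w_jZ_j(S_j)+O(\sigma S_1k^{-j}).
\]
Since $Z_j(S)\ge\min(S,k^{-j}/8)$ and $S_1k^{-j}\le\min(S_1,k^{-j})$, the first inequality follows by induction if $\sigma$ is small. The second follows by reversal.

{\it Proof of (i).} On the arc, all $F_j$ are equal. They are nonnegative by \eqref{key}, \eqref{range} and Lemma \ref{lem_fold}. It remains to treat functions produced by other steps.

At a point of the arc, $S_j\le a_j$ and $Z_j$ is $1$-Lipschitz. So the state after the step satisfies
\[
s_j\le\min(0,r_j)\qquad\text{for all }j
\]
at this point. The same holds in all later states, because $a_j\ge h_j$ and $w_i>0$. As $0\le Z_j(v)\le v$, formula \eqref{defQ} then gives $Q_{j,v}\ge U_{\pi(j)}$ in every later step. By induction, each function of color $i$ produced later is at least $U_i^+\ge F_i$ at this point. By reversal, each function of color $i$ produced earlier is at least $U_i\ge F_i$.

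{\it Proof of (ii).} Here $C'$ denotes constants that may also depend on $\sigma$ and $A$. We have $s_1=x_1$ in the first state and $s_1=x_1-M$ in the last. Hence some step has $s_1(z)\ge0\ge s_1^+(z)$, that is, $0\le S_1(z)\le\sigma$. The functions $s_1$ and $s_1^+$ vanish at $p$ and $p^+$, respectively, and they increase along $\Gamma$ at rate at least $1/2$. So $z$ is within $C'\theta$ of the arc of this step. There are two cases.

Suppose first that $\dist(S_j,[0,a_j])\le\theta$ for all $j$. Then \eqref{key} and Lemma \ref{lem_fold} give
\[
\sum_jw_jF_j\le4\theta^2-\frac12\sum_{j<b}w_j^2(R_j-Z_j(S_j))^2.
\]
Moreover $P\le\min_jF_j\le\sum_jw_jF_j-c\max_j|F_b-F_j|$, and $|F_b-F_j|\le C'\theta$. For large $k$ we obtain
\[
P(z)\le4\theta^2-c\sigma^{-2}|\Phi^\perp(z)|^2\le4\theta^2-c\sigma^{-2}\dist(z,\Gamma)^2.
\]
We fix $\sigma$ so that the last coefficient is at least $8000$.

Otherwise we may assume, by reversal, that $S_j(z)<-\theta$ for some $j\ge2$. Apply \eqref{range} at a nearest point of the arc. Since $k^{1-j}\ge k\theta$, we find $|z-p|\le C'\theta$. Hence $\sum_iw_iU_i\le C'\theta^2$ by \eqref{identity}, and $|s_{l+1}-r_l|\le C'\theta/k$ by \eqref{gap}. As $s_1-s_j\ge c\theta$, there is $l<j$ with $s_l-r_l\ge c\theta$. The smallest positive $v\in V_l$ satisfies $Z_l(v)=v\ge k\theta/4$, so
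\[
F_l\le Q_{l,v}=U_l-2\kappa_lv(s_l-r_l)\le U_l-ck\theta^2.
\]
Since $F_i\le U_i$ for all $i$, we get $P(z)\le\sum_iw_iF_i\le(C'-ck)\theta^2$. This implies (ii) for large $k$.

{\it Proof of (iii).} In the last state, all $U_i,s_j,r_j$ vanish at $p_n$. Differentiating \eqref{identity} there gives $\sum_iw_i(p_n)\nabla U_i(p_n)=0$. Thus the convex combination $\sum_iw_i(p_n)U_i$ equals $|z-p_n|^2$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop_channel}]
(i) Take $\rho=4\theta$ and $A=8$, and choose $n$ so that $M\asymp1/\rho$. For $Q$ as in \eqref{balls},
\begin{equation}\label{tilt}
Q(z)+\ell(z)=|z-\xi+12\rho e_1|^2+\omega,\qquad\omega=H+\mu+24\rho\xi_1-144\rho^2.
\end{equation}
For a large constant $H$ we have $1\le\omega\le C$. Write points of $\R^d$ as $(z,u)$ with $u\in\R^{d-2b+1}$. Let $\Xi$ consist of all points $(\xi-12\rho e_1,\pm\sqrt\omega\,e)$, where $e$ runs over the standard basis of $\R^{d-2b+1}$. Then $\#\Xi\le CkM$, and
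\[
D_\Xi(z,0)=\ell(z)+P(z),\qquad D_\Xi(z,u)\le\ell(z)+P(z)+|u|^2-2\max_l|u_l|.
\]
Conditions (a)--(d) for the curve $(\Gamma,0)$ follow from Lemma \ref{lem_curve} and \eqref{balls}.

(ii) Take $b=2$, $\tau=0$ and all $\beta,\tilde\beta$ equal to $1$. Then \eqref{totals} holds, so the sequence of states is periodic up to translation as before. Restrict all functions to the plane $y=0$. There $w_1=w_2=1/2$, and $r_1=s_2$ in every state. Define base points by $s_1=s_2=0$ alone, and omit the component $F_2-F_1$ of $\Phi$.

Let $P_i$ be the minimum of the functions of color $i$. In Lemma \ref{lem_curve}, the proof of (i) shows that $\sum_jw_jF_j\ge0$ on the arc and compares different steps color by color. The proof of (ii) bounds $\sum_jw_jF_j$ from above. These proofs therefore give a plane curve $\Gamma$ for which (i) and (ii) hold with $(P_1+P_2)/2$ in place of $P$.

Now multiply all lengths by $\theta=k^{-2}$ and all function values by $\delta=\theta^2$. After this scaling, $|\mu|\le C\delta$ in \eqref{balls}, $P_1+P_2\ge0$ on $\Gamma$, and
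\begin{equation}\label{planar}
\tfrac12(P_1+P_2)(x)\le4\delta^2-8000\dist(x,\Gamma)^2\qquad\text{if }\dist(x,\Gamma)\le A\delta,\ 0\le x_1\le M.
\end{equation}
Here $M$ denotes the scaled length. Put $\rho=A\delta/2$ and $H=2$, and choose $n$ so that $1/2\le\rho M\le1$. The number of functions is $O(kM/\theta)=O(M^{7/4})$. With $\omega$ as in \eqref{tilt}, let $\Xi\subset\R^3$ contain $(\xi-12\rho e_1,\sqrt\omega)$ for each function of color $1$, and $(\xi-12\rho e_1,-\sqrt\omega)$ for each function of color $2$. The squared distance from $(x,u)$ to such a point is $\ell(x)+Q(x)+u^2\mp2\sqrt\omega\,u$.

Every point of $\Gamma$ has centers $\xi$ of both colors within distance $C\theta$. So, within distance $\theta$ of $\Gamma$, the functions $P_i$ are $O(\delta)$ and locally $O(\theta)$-Lipschitz. The same is true of $u_0=(P_1-P_2)/(4\sqrt\ell)$. Suppose that $\dist(x,\Gamma)\le2\rho$ and $|u-u_0(x)|\le4\rho$. For each color, a function attaining $P_i(x)$, as well as a point of $\Xi$ nearest to $(x,u)$, has $|\xi-x|\le C'\theta$. For large $k$ this gives $|\omega-\ell(x)|\le C\delta$, with $C$ independent of $A$. Consequently
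\[
D_\Xi(x,u)=\ell+\tfrac12(P_1+P_2)-2\sqrt\ell\,|u-u_0|+O(\delta^2+|u-u_0|^2),
\]
again with a constant independent of $A$.

Lift $\Gamma$ by setting $u=u_0(x)$. The lifted curve is $\frac32$-Lipschitz, and its distance to $(x,u)$ is at most $2\dist(x,\Gamma)+|u-u_0(x)|$. For a large constant $A$ and large $k$, the last display and \eqref{planar} give (a) and (b). In the last state $U_1=U_2=|x-p_n|^2$. Hence $P_1=P_2=u_0=0$ at $p_n$, and the two corresponding points of $\Xi$ give the second part of (c). The first part of (c), and (d), follow from \eqref{balls} as before.
\end{proof}

\section{Proofs of Theorems \ref{thm_prob} and \ref{thm_mean}}\label{sec:proof}

We first show that a channel carries the minimizer out of the swarm, whatever the objective.

\begin{lemma}\label{lem_escape}
Assume (A1)--(A2) and fix a family of channels in $\R^d$. For large $k$ and $N>\#\Xi$, with probability at least $\exp(-C\#\Xi\ln M-CNM^{1-d})$ we have
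\[
\liminf_{\alpha\to\infty}|x_\infty|\ge e^{-CM^2}.
\]
\end{lemma}

\begin{proof}
{\it The event.} Put $q_0=\Gamma(1)$. By (a) and (b), $D_\Xi(q_0)\asymp1$. Move from a point of $\Xi$ nearest to $q_0$ straight towards $q_0$. Let $\xi^\circ$ be the point reached after distance $\rho^3$, and $o$ the point reached after a further distance $\rho^4$. Put $\nu=(p-o)/|p-o|$, so that $\nu\to e_1$ as $k\to\infty$.

Let $A$ be a large constant. Place the channel by a similarity that sends $o$ to $x_*=0$ and $p+A\nu$ to a point of $K$ farthest from $x_*$. Its ratio is of order $1/M$. For the rest of the proof we measure $K$, $z$, $D$, $\e$ and the initial particles in the coordinates of the channel. This leaves \eqref{evi} unchanged. We have $K\subset\{z:\nu\cdot(z-p)\le A\}$. By convexity, $K$ contains the $cA$-neighborhood of $[o,p]$. Using (d), we fix $A$ so that $K$ contains the unit neighborhood of $\Xi$, and $\Gamma$ is within $A$ of $[o,p]$.

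Consider the event that the first $\#\Xi+1$ particles lie within $\rho^8$ of the respective points of $\Xi\cup\{\xi^\circ\}$, while all others are farther than $A'$ from $[o,p]$. By (A2), it has at least the stated probability. For a large constant $A'$, every point within $10A$ of $[o,p]$ has its nearest particles in the first group, and $|D-D_\Xi|\le C\rho^3$ there. We fix initial data in this event.

{\it Entering the channel.} Let $\xi$ be the particle placed at $\xi^\circ$. Put $\bar z(t)=\xi+e^t(o-\xi)$ and $t_0=\ln(\rho^{-4}|q_0-\xi^\circ|)$. For $t\le t_0$, the point $\bar z(t)$ is within $C\rho^4$ of $[\xi^\circ,q_0]$, and $|\bar z(t_0)-q_0|\le C\rho^4$. By the triangle inequality, each point of $[\xi^\circ,q_0]$ is closer to $\xi^\circ$ than to $\Xi$ by at least $\rho^3$. So the distance from $\bar z(t)$ to any other particle is at least $(1+c\rho^3)|\bar z(t)-\xi|$.

In the original variables, $\bar z$ describes a motion in which our particle rests at distance $O(\rho^4)$ from $x_*$. By \eqref{taylor}, it has a strictly smaller value of $f$ than every other particle for all $t\le t_0$. Its weight therefore tends to $1$ as $\alpha\to\infty$, uniformly near this motion. It follows that $z\to\bar z$ uniformly on $[0,t_0]$, and $|z(t_0)-q_0|\le\rho$ for large $\alpha$. By \eqref{eps}, for large $\alpha$ we also have $\e\le\rho^3$ on any fixed bounded time interval after $t_0$, as long as $z$ is within $10A$ of $[o,p]$.

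{\it Crossing the channel.} Choose $1=u_0<\dots<u_n=M$ with gaps at most $\rho/2$ and $n\le CM^2$, and put $q_l=\Gamma(u_l)$. Suppose that, at some time, $l<n$ is the largest index with $|z-q_l|\le\rho$. Then $|z-q_{l+1}|\le7\rho/4$. Consider the following period, during which $z_1\le M$, $|z-q_{l+1}|\le2\rho$, and $|z-q_{l'}|>\rho$ for all $l'>l$. By \eqref{evi}, (a) and (b),
\[
\frac d{dt}|z-q_{l+1}|^2\le5\rho^2+24\rho(z_1-u_{l+1})-1000\dist(z,\Gamma)^2.
\]
We claim that the right-hand side is at most $-\rho^2$. This is immediate if $\dist(z,\Gamma)\ge\rho/4$. Otherwise $|z-\Gamma(v)|<\rho/4$ for some $v$. We must have $v<u_{l+1}$, since otherwise $z$ would be within $\rho$ of some $q_{l'}$ with $l'>l$. As $|\Gamma(v)-q_{l+1}|\ge3\rho/4$, we get $v\le u_{l+1}-\rho/2$. Hence $z_1-u_{l+1}\le-\rho/4$, which proves the claim.

So within three units of time either the index $l$ increases or $z_1$ reaches $M$. Consequently there is a time $t_1\le CM^2$ at which $|z-p|\le5\rho$ and $z_1\ge M-\rho$.

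{\it Leaving the swarm.} Put $g=z_1-M+11\rho$ and $W=(|z-p|^2+\rho^2)^{1/2}$, and consider the period after $t_1$ during which $|z-p|\le9A$. By (c), the particles of the first group have first coordinate at most $M-11\rho$. Hence $D(z+e_1)\ge D(z)+1+2g$, and \eqref{evi} with $q=z+e_1$ gives $g'\ge g-\rho$. With $q=p$, conditions (a) and (c) give $W'\le W+12\rho$. Therefore
\[
g\ge9\rho e^{t-t_1},\qquad|z-p|\le W\le18\rho e^{t-t_1}\le2g.
\]
Thus $g$ reaches $4A$ by time $t_1+C\ln M$, with $|z-p|\le8A$ until then. Since $\nu\to e_1$, at that moment $\nu\cdot(z-p)\ge A+1$, and so $\dist(z,K)\ge1$. Returning to the original units, \eqref{loc} gives $|x_\infty|\ge cM^{-1}e^{-CM^2}$.
\end{proof}

\begin{proof}[Proof of the lower bounds]
For Theorem \ref{thm_prob} (i), take $b=\lfloor d/2\rfloor$ in Proposition \ref{prop_channel} (i), and choose $k$ so that $M\asymp(N/\ln N)^{b/(db+1)}$. Then $\#\Xi\ln M$ and $NM^{1-d}$ are both $O(\Lambda_b(N))$, and Lemma \ref{lem_escape} applies. The point $x_*$ is interior to the convex hull of the initial particles as soon as $d+1$ suitable fixed balls are occupied. This fails with probability at most $Ce^{-cN}$, which is negligible because $\Lambda_b(N)=o(N)$.

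By Lemma \ref{lem_escape} and Fatou's lemma,
\[
\liminf_{\alpha\to\infty}\mathbb E|x_\infty|\ge\exp\big(-C(\#\Xi\ln M+NM^{1-d}+M^2)\big).
\]
For $d=2$ we use the channel just chosen, and the exponent is $O(\Lambda_1(N))=O(\mathcal L(N))$. For $d\ge3$ we take $M\asymp N^{1/(d+1)}$. We use Proposition \ref{prop_channel} (ii) if $d=3$, and part (i) with $b=2$ if $d\ge4$. In both cases $\#\Xi\le CM^{7/4}$, so the exponent is $O(N^{2/(d+1)})$. This is the lower bound of Theorem \ref{thm_mean}.
\end{proof}

\begin{proof}[Proof of the upper bounds]
The case $\alpha\le N^2$ is trivial, so let $T=\ln(\sqrt\alpha/N)>0$. Fix $L>0$ such that $K$ contains the ball of radius $4L$ about $0$. If $|z|<3L$ on $[0,T]$, then $|x_\infty|\le CN/\sqrt\alpha$ by \eqref{loc}. Otherwise we say that $z$ {\it escapes}, and we let $t_1<t_2<t_3\le T$ be the first times at which $|z|=L,2L,3L$.

Put $b=\lceil d/2\rceil$ and let $N^{-b/(db+1)}\le R\le N^{-1/(d+2)}$. Let $\mathcal H_R$ be the event that $K$ contains $\lfloor L/R\rfloor$ disjoint open balls of radius $R/2$ without initial particles. Replace them by balls of radius $R/4$ centered on a lattice of mesh $cR$. A union bound gives
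\[
\mathbb P(\mathcal H_R)\le\exp(CR^{-1}\ln N-cNR^{d-1})\le\exp(-cNR^{d-1}/2).
\]
If $z$ escapes and $\mathcal H_R$ fails, then
\begin{equation}\label{narrow}
E(z)\le R^2\quad\text{on }[0,t_2].
\end{equation}
Indeed, otherwise \eqref{persist} gives $D(z)\ge R^2/4$ on $[t_2,t_3]$, and this part of the trajectory supplies the empty balls.

Take $R=N^{-1/(d+1)}$. Under \eqref{narrow}, Lemma \ref{lem_slow} (i) gives $t_1\ge cR^{-2}$, so $|x_\infty|\le Ce^{-cR^{-2}}$ by \eqref{loc}. Since $NR^{d-1}=R^{-2}=N^{2/(d+1)}$, the upper bound of Theorem \ref{thm_mean} follows for $d\ge3$. For $d=2$ it is a consequence of Theorem \ref{thm_prob} (ii), to which we now turn.

Choose
\[
R=\Big(\frac{\ln N}N\Big)^{b/(db+1)},\qquad\delta=R^{1/(4db)},\qquad\tilde R=\delta R.
\]
Then $\tilde R\ge N^{-1/2}$ and $NR^{d-1}=R^{-1-1/b}\ln N=\Lambda_b(N)$. Call an initial particle {\it exposed} if it lies on the boundary of an open ball of radius $\tilde R/2$ that contains no initial particle. We define two events, neither of which depends on $\alpha$:
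\begin{itemize}
\item[$\mathcal A_1$:] a union of at most $C/\tilde R$ balls of radius $C\tilde R$ contains at least $c\tilde R^{-1-1/b}$ initial particles;
\item[$\mathcal A_2$:] a union of at most $C/R$ balls of radius $CR$ contains at least $cR^{-1-1/b}$ exposed particles.
\end{itemize}
Suppose that $z$ escapes and \eqref{narrow} holds. If $E(z)\le\tilde R^2$ on $[0,t_1]$, then $\mathcal A_1$ occurs by Lemma \ref{lem_slow} (ii). If not, then $D(\hat z)\ge E(z)\ge\tilde R^2/2$ on $[t_1,t_2]$ by \eqref{persist}. The particles nearest to $\hat z$ are then exposed, and the same lemma on $[t_1,t_2]$ shows that $\mathcal A_2$ occurs. It remains to bound the probabilities of these events. We use that a fixed set of volume $v$ contains $n$ or more initial particles with probability at most $(CNv/n)^n$.

For $\mathcal A_1$, enlarge the balls and move their centers to a lattice. There are at most $\exp(C\tilde R^{-1}\ln N)$ resulting unions, each of volume at most $C\tilde R^{d-1}$. Since $N\tilde R^{d+1/b}=\delta^{d+1/b}\ln N\le N^{-c}$,
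\[
\mathbb P(\mathcal A_1)\le\exp\big(C\tilde R^{-1}\ln N-c\tilde R^{-1-1/b}\ln N\big)\le e^{-c\Lambda_b(N)}.
\]

For $\mathcal A_2$, take for each exposed particle in the union the center of its empty ball. Round it, with error less than $\delta\tilde R/2$, to a lattice of mesh $c\delta\tilde R$. Let $X$ be the set of rounded centers, and $X_s$ its open $s$-neighborhood. A ball of radius $CR$ contains at most $C\delta^{-2d}=CR^{-1/(2b)}$ lattice points. So there are at most $\exp(CR^{-1-1/(2b)})$ possibilities for $X$, including the choice of the balls.

The exposed particles in question lie in the shell $X_{(1+\delta)\tilde R/2}\setminus X_{(1-\delta)\tilde R/2}$. We use Kneser's inequality \cite{K51}, that $|X_{as}|\le a^d|X_s|$ for $a\ge1$; it follows by dilating within each Voronoi cell of $X$. It shows that the shell has volume at most $C\delta R^{d-1}$. Hence
\[
\mathbb P(\mathcal A_2)\le\exp\big(CR^{-1-1/(2b)}\big)\,(C\delta\ln N)^{cR^{-1-1/b}}\le e^{-c\Lambda_b(N)}.
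\]
Outside $\mathcal H_R\cup\mathcal A_1\cup\mathcal A_2$ there is no escape for any $\alpha$. This proves Theorem \ref{thm_prob} (ii).
\end{proof}

\subsection{Remark on odd dimensions}

For odd $d$, we have not determined the exponent of the failure probability. The functions in Lemma \ref{lem_curve} live in dimension $2b-1$, but they carry additive constants, and we spend one more dimension to turn them into squared distances. This is the source of the gap between $\lfloor d/2\rfloor$ and $\lceil d/2\rceil$ in Theorem \ref{thm_prob}.

For $d=3$, the theorem places the power of $N$ between $3/7$ and $1/2$, and the value $1/2$ can be excluded. Indeed, Proposition \ref{prop_channel} (ii) and Lemma \ref{lem_escape} with $M\asymp(N/\ln N)^{4/15}$ give a failure probability of at least $\exp(-CN^{7/15}(\ln N)^{8/15})$.

\end{document}
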